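\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\sC}{\mathsf{C}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\VG}{\mathsf{V}_G}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\bP}{\bar{\mathsf{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\QEDA}{\hfill\ensuremath{\square}}

\begin{document}

\title{A Short Proof of the Early Decoding Theorem for Gaussian Broadcast Channels with Heterogeneous Blocklengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the two users of a Gaussian broadcast channel have different deadlines, the stronger user may have to cancel an interfering codeword of which it has received only a prefix. Lin, Lin, Chen, Mross, and Jorswieck gave a sufficient prefix length for this \emph{early decoding} (ED), together with a second-order achievable region under individual power constraints with a fixed power backoff. We give a short, self-contained proof of their theorem. For an i.i.d.\ Gaussian codebook, the information density is exactly Gaussian after conditioning, and the variance of its conditional variance is easy to bound. This yields one explicit error bound that serves all three decoding steps. No central limit theorem, third moment, peak constraint, or analysis of a fixed codeword is needed. For sufficiently large blocklengths we obtain the whole region, with any prescribed constant as the third-order term. If the ED error target is below $1/2$, the same code meets that target from the stated prefix. The bound also shows that the first-order latency loss in the original ED condition can be removed without changing the codebooks.
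\end{abstract}

\section{Introduction}\label{Sec_Intro}
Low-latency services call for coding theorems that account for both a finite blocklength and a nonzero error probability \cite{PPV}. For the Gaussian broadcast channel (GBC) with equal blocklengths, superposition coding \cite{Cover} has been analyzed to second order in \cite{Unsal}, and the second-order region along the curved capacity boundary was recently determined in \cite{Tan}. A new question arises when the stronger user has the earlier deadline. To perform successive interference cancellation (SIC), it must decode the weaker user's message before the transmission of that message has ended. First-order results on such early decoding (ED) can be found in \cite{Shulman,Azarian}.

Lin, Lin, Chen, Mross, and Jorswieck \cite[Theorem~1]{Lin} gave a second-order result for this problem, using independent and identically distributed (i.i.d.) Gaussian codebooks. Their ED analysis applies the dependence testing (DT) bound \cite{PPV} to a fixed codeword. It introduces an auxiliary peak constraint to control a third moment, uses the Berry--Esseen theorem for the outage probability and \cite[Lemma~47]{PPV} for the confusion probability, and then removes the dependence on the energy of the prefix. The weaker user requires a second moment calculation and a second Berry--Esseen argument. The same method was carried over to the interference channel in \cite{Dong}. The closest later work is that of Mross, Lin, and Jorswieck \cite{Mross}, who obtain a shorter prefix and a smaller dispersion with composite shell codes. Their proof follows similar steps and also needs a bound on the density ratio between the shell-induced and Gaussian output distributions.

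In contrast to \cite{Lin,Dong}, we never fix a codeword. We average over both codebooks, as in \cite{Cover}, and select a code only after the error probabilities have been added. Every decoder then faces jointly Gaussian inputs and outputs. In this case the centered information density is a weighted sum of products of independent standard normal variables. This representation is due, in an equivalent form, to Pinsker \cite[Ch.~9.6]{Pinsker}; see also \cite{Laneman,Huffmann}. Conditioning on one factor of each product leaves an exactly Gaussian variable with a random variance. Measuring the distance of such a mixture from normality by the fluctuation of its variance is a classical idea, see, e.g., \cite{Keilson}. Our contribution is to combine these ingredients with the DT bound so that they replace the estimates listed above. All that we use is proved below.

The paper contains the following results, all under individual power constraints with a fixed backoff.
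\begin{itemize}
\item We bound the error probability of an i.i.d.\ Gaussian codebook by its normal approximation plus $2/\sqrt{v}$, where $v$ is the variance of the information density. The bound holds for every blocklength and every sequence of positive signal-to-noise ratios (SNRs).
\item Applying this bound three times, we prove \cite[Theorem~1]{Lin} for all sufficiently large blocklengths, uniformly in their ratio. When the ED error target is below $1/2$, which is the case treated in the proof in \cite{Lin}, one deterministic code meets both the system target and the ED target from the stated prefix. For larger targets we still prove that the whole region is achievable.
\item We show that, for sufficiently long prefixes, the ED condition can be replaced by the ordinary normal approximation for the prefix. Its first-order term was previously obtained with shell codes in \cite{Mross}.
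\end{itemize}

Section~\ref{Sec_model} describes the channel, the scheme, and the single-user bound. Section~\ref{Sec_main} states the results, and Section~\ref{Sec_conclusion} concludes. The proofs are in the appendices.

\emph{Notation:} Information is measured in nats; multiplying by $\log_2 e$ gives the formulas of \cite{Lin} in bits. We write $\sC(s):=\frac12\ln(1+s)$ and $\VG(s):=\frac{s}{1+s}$. The standard normal density and tail function are $\varphi$ and $Q$. Note that $|Q'|\le 1/\sqrt{2\pi}$. A vector of length $n$ is written $x^n$, and $\mathbf{1}\{\cdot\}$ is an indicator.

\section{System Model and Preliminaries}\label{Sec_model}
\subsection{System Model}
Let $n_1\ge n_2\ge1$ be the blocklengths and $0<h_1\le h_2$ the channel gains. User $k\in\{1,2\}$ observes
\begin{align}
Y_{k,j}=\sqrt{h_k}\,X_j+Z_{k,j},\qquad j=1,\dots,n_k,
\end{align}
where the noise variables are i.i.d.\ $\mathcal N(0,1)$. The messages $m_k\in\{1,\dots,\sM_k\}$ are independent and uniform, and user $k$ wants $m_k$. Under the individual power constraint (IPC), each input must have the form
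\begin{align}
x^{n_1}=x_1^{n_1}+[x_2^{n_2},0^{n_1-n_2}],\qquad \|x_k^{n_k}\|^2\le n_k\sP_k,\quad k=1,2.
\end{align}
As in \cite{Lin}, the pair $(\sM_1,\sM_2)$ is \emph{achievable} for a target $\eps\in(0,1)$ if some deterministic code satisfies the IPC and has
\begin{align}
P_e:=\Pr(\hat m_1\ne m_1\text{ or }\hat m_2\ne m_2)\le\eps,
\end{align}
where $\hat m_k$ is the estimate of $m_k$ made by user $k$.

Fix a backoff $0<\delta<\min\{\sP_1,\sP_2\}$, and define
\begin{gather}
\bP_k:=\sP_k-\delta,\qquad g_k:=\frac{h_k}{1+h_k\bP_2},\qquad \gamma:=g_2\bP_1,\qquad p:=\frac{n_2}{n_1},\\
\bar\sC_1:=p\,\sC(g_1\bP_1)+(1-p)\,\sC(h_1\bP_1),\qquad
\bar\sV_1:=p\,\VG(g_1\bP_1)+(1-p)\,\VG(h_1\bP_1).
\end{gather}

We analyze the scheme of \cite{Lin}, with a prefix length $\ell\in\{1,\dots,n_2\}$ as a parameter. Draw two independent codebooks $\{X_k^{n_k}(m)\}_{m=1}^{\sM_k}$, $k=1,2$, with i.i.d.\ $\mathcal N(0,\bP_k)$ entries. The transmitter adds the two selected codewords, after replacing by zero any that violates its power constraint. Every realization therefore satisfies the IPC. The decoders use the codebooks as drawn, in three steps:
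\begin{itemize}
\item Step 0 (ED): user 2 decodes $m_1$ from its first $\ell$ symbols, treating its own signal as noise. We denote the error probability of this step by $P_{ED}$.
\item Step 1: user 1 decodes $m_1$ from its $n_1$ symbols, treating the signal of user 2 as noise.
\item Step 2: user 2 subtracts the signal found in Step 0 and decodes $m_2$ from its $n_2$ symbols.
\end{itemize}
Each step uses \emph{threshold decoding}. For a codebook of size $\sM$, this rule outputs the unique index whose codeword $x$ satisfies $i(x;y)>\ln\sM$, and it fails if there is no such unique index. Here $i(x;y):=\ln\frac{f(y|x)}{f(y)}$ is the information density of the Gaussian ensemble, computed as if no codeword were replaced and the cancellation were correct.

\subsection{Preliminaries}
The only estimate that we need for a decoder is the following.

\begin{lemma}\label{Lem_single}
Let $s_1,\dots,s_n>0$. Draw $\sM\ge1$ codewords of length $n$ with i.i.d.\ $\mathcal N(0,1)$ entries, and send one of them over the channel $Y_j=\sqrt{s_j}X_j+Z_j$, where the $Z_j$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the codebook. Put $c:=\sum_j\sC(s_j)$ and $v:=\sum_j\VG(s_j)$. Averaged over the codebook, the error probability of threshold decoding is at most
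\begin{align}\label{EQ_F}
F(c,v,\sM):=Q\left(\frac{c-\ln\sM}{\sqrt v}\right)+\frac{2}{\sqrt v}.
\end{align}
\end{lemma}

See Appendix I for the proof.

\section{Main Results}\label{Sec_main}
\subsection{Second-Order Achievable Region of ED with IPC}
The following is \cite[Theorem~1]{Lin}, with the $\mathcal O(1)$ terms written as a constant $K$.

\begin{Theorem}\label{Th_ED}
Fix $h_1,h_2,\sP_1,\sP_2,\delta$ as above, a constant $K\in\mathbb R$, and $\eps,\eps_1,\eps_{SIC1},\eps_{SIC2}\in(0,1)$ with
\begin{align}\label{EQ_budget}
\eps_{SIC1}+\eps_{SIC2}-\eps_{SIC1}\eps_{SIC2}+\eps_1\le\eps.
\end{align}
There is an $N$ such that the following holds for all $n_1\ge n_2\ge N$. If positive integers $\tilde n_1,\sM_1,\sM_2$ satisfy
\begin{align}
n_2\ge\tilde n_1&\ge\frac{\ln\sM_1}{\sC(\gamma)-\frac{\gamma}{2(1+\gamma)}}
+\frac{\sqrt{4\gamma+2\gamma^2}\;Q^{-1}(\eps_{SIC1})}{2(1+\gamma)\sC(\gamma)-\gamma}\sqrt{n_1},\label{EQ_ED}\\
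\ln\sM_1&\le n_1\bar\sC_1-\sqrt{n_1\bar\sV_1}\,Q^{-1}(\eps_1)+K,\label{EQ_M1}\\
\ln\sM_2&\le n_2\sC(h_2\bP_2)-\sqrt{n_2\VG(h_2\bP_2)}\,Q^{-1}(\eps_{SIC2})+K,\label{EQ_M2}
\end{align}
then $(\sM_1,\sM_2)$ is achievable under the IPC. Moreover, if $\eps_{SIC1}<\frac12$, then one realization of the scheme with $\ell=\tilde n_1$ has both $P_e\le\eps$ and $P_{ED}\le\eps_{SIC1}$.
\end{Theorem}

If a statement for all blocklengths is preferred, take the $N$ that belongs to $K=0$ and then decrease $K$ until the right-hand side of \eqref{EQ_M2} is negative for every $n_2<N$.

The theorem follows from a non-asymptotic bound. To the three decoding steps we assign the quantities
\begin{align}
F_0&:=F(c_0,v_0,\sM_1), & c_0&:=\ell\,\sC(\gamma), & v_0&:=\ell\,\VG(\gamma),\notag\\
F_1&:=F(c_1,v_1,\sM_1), & c_1&:=n_1\bar\sC_1, & v_1&:=n_1\bar\sV_1,\label{EQ_steps}\\
F_2&:=F(c_2,v_2,\sM_2), & c_2&:=n_2\sC(h_2\bP_2), & v_2&:=n_2\VG(h_2\bP_2).\notag
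\end{align}

\begin{Prop}\label{Prop_bound}
Let $\eta:=\sum_{k=1}^2 2\bP_k^2/(n_k\delta^2)$. For all $1\le\ell\le n_2\le n_1$ and all $\sM_1,\sM_2\ge1$, the averages over the codebooks satisfy
\begin{align}\label{EQ_master}
\E[P_{ED}]\le F_0+\eta,\qquad \E[P_e]\le F_0+F_1+F_2+\eta.
\end{align}
\end{Prop}

Proposition~\ref{Prop_bound} is proved in Appendix II and Theorem~\ref{Th_ED} in Appendix III. The main point of the deduction is that, for $\eps_{SIC1}<\frac12$, condition \eqref{EQ_ED} keeps $\ln\sM_1$ at least $v_0/2$ below $c_0$. Hence $F_0$ vanishes, and the part of the error budget reserved for ED pays for all remainder terms. In particular, the product term in \eqref{EQ_budget} requires no independence between the two SIC steps.

\begin{rmk}
The guarantee from $\tilde n_1$ symbols cannot be extended to $\eps_{SIC1}>\frac12$. In that range, \eqref{EQ_ED} admits $\tilde n_1=1$ with $\ln\sM_1$ of order $\sqrt{n_1}$. Under the IPC a single input symbol has magnitude at most $a=\mathcal O(\sqrt{n_1})$, so the probability of decoding $m_1$ from it is at most $\sM_1^{-1}\int\max_{|x|\le a}\varphi(y-\sqrt{h_2}x)\,dy=\mathcal O(\sqrt{n_1})/\sM_1\to0$.
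\end{rmk}

\begin{rmk}
Suppose that $p$ is bounded away from zero and that only the existence of some code is of interest. Then one can instead spend part of the backoff. Multiplying both $\bP_k$ by a fixed $\lambda>1$ with $\lambda\bP_k<\sP_k$ strictly increases every SNR in \eqref{EQ_steps}. With $\ell=n_2$, all three steps then operate below capacity, and Chebyshev's inequality applied to \eqref{EQ_DT} suffices. We do not use this shortcut, because it says nothing about the second-order performance of the scheme at the powers $\bP_k$.
\end{rmk}

\subsection{A Sharper ED Condition}
Condition \eqref{EQ_ED} divides $\ln\sM_1$ by $\sC(\gamma)-\VG(\gamma)/2$, whereas the first-order analysis \cite{Azarian} divides it by $\sC(\gamma)$. This gap was noted in \cite{Lin}. Proposition~\ref{Prop_bound} closes it for the same codebooks and decoders.

\begin{Cor}\label{Cor_sharp}
Fix $h_1,h_2,\sP_1,\sP_2,\delta$ as above and $\eps_0,\eps_1,\eps_2\in(0,1)$ with $\eps_0+\eps_1+\eps_2\le\eps<1$. There are a constant $K_0$, depending only on $\eps_0,\eps_1,\eps_2$, and an $N$ with the following property. If $N\le\ell\le n_2\le n_1$ and
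\begin{align}\label{EQ_sharp}
\ln\sM_1\le\min_{j=0,1}\left\{c_j-\sqrt{v_j}\,Q^{-1}(\eps_j)\right\}-K_0,\qquad
\ln\sM_2\le c_2-\sqrt{v_2}\,Q^{-1}(\eps_2)-K_0,
\end{align}
then $F_j\le\eps_j$ for $j=0,1,2$, and a realization of the scheme with prefix length $\ell$ has $P_e\le\eps$.
\end{Cor}

The proof is in Appendix IV. For large $\sM_1$, the condition with $j=0$ is met by a prefix of $\ln\sM_1/\sC(\gamma)+\mathcal O(\sqrt{\ln\sM_1})$ symbols. Shell codes are therefore not needed to reach the first-order latency, although they give a smaller dispersion \cite{Mross}.

\section{Conclusion}\label{Sec_conclusion}
We have derived the ED theorem of \cite{Lin} from one single-user bound, whose proof uses only conditioning and a variance computation. The same bound removes the first-order loss in the ED condition for long prefixes. The argument relies on i.i.d.\ Gaussian codebooks and does not give the shell dispersion. Also, the term $2/\sqrt v$, like a Berry--Esseen remainder, is too large for numerical use at very small error probabilities and short blocklengths. In that regime one should evaluate the expectation in \eqref{EQ_mixture} directly.

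\section*{Appendix I. Proof of Lemma \ref{Lem_single}}
Let $X^n$ be the transmitted codeword and $I:=i(X^n;Y^n)$. Any other codeword $\bar X^n$ is independent of $Y^n$. Since $e^{-i(x;y)}$ is the density of the product law with respect to the joint law,
\[
\Pr\left(i(\bar X^n;Y^n)>\ln\sM\right)=\E\left[e^{-I}\,\mathbf 1\{I>\ln\sM\}\right].
\]
The union bound now gives the usual DT-type estimate \cite{PPV} for the average error probability $\bar P$:
\begin{align}\label{EQ_DT}
\bar P\le\Pr(I\le\ln\sM)+\sM\,\E\left[e^{-I}\mathbf 1\{I>\ln\sM\}\right]
=\E\left[\min\{1,\sM e^{-I}\}\right]=\Pr(I\le\ln\sM+W),
\end{align}
where $W$ is exponential with mean $1$ and independent of everything else.

Next, put $U_j:=Y_j/\sqrt{1+s_j}$. From the Gaussian densities,
\[
I=c+\frac12\sum_{j=1}^n(U_j+Z_j)(U_j-Z_j).
\]
The variables $U_j$ and $Z_j$ are jointly Gaussian, with unit variances and correlation $r_j=(1+s_j)^{-1/2}$. Their sum and difference are thus independent, with variances $2(1+r_j)$ and $2(1-r_j)$. Since $1-r_j^2=\VG(s_j)$, we obtain
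\begin{align}
I=c+\sum_{j=1}^n\sqrt{\VG(s_j)}\,A_jB_j,
\end{align}
where all $A_j$ and $B_j$ are independent $\mathcal N(0,1)$ variables. Given $A^n$, the variable $I$ is exactly $\mathcal N(c,T)$ with $T:=\sum_j\VG(s_j)A_j^2$. So \eqref{EQ_DT} becomes
\begin{align}\label{EQ_mixture}
\bar P\le\E\left[Q\left(\frac{c-\ln\sM-W}{\sqrt T}\right)\right],
\end{align}
where $\E[T]=v$ and $\mathrm{Var}[T]=2\sum_j\VG(s_j)^2\le2v$.

It remains to replace $T$ by $v$ and $W$ by $0$. For all real $x$ and all $t>0$,
\begin{align}\label{EQ_scale}
\left|Q(x/\sqrt t)-Q(x)\right|\le|t-1|.
\end{align}
Indeed, for $t\le\frac12$ the two values of $Q$ lie on the same side of $\frac12$, so they differ by at most $\frac12$. For $t\ge\frac12$ the derivative of $Q(x/\sqrt t)$ in $t$ has magnitude $|u|\varphi(u)/(2t)\le1$, where $u=x/\sqrt t$. Applying \eqref{EQ_scale} with $t=T/v$, and then $|Q'|\le1/\sqrt{2\pi}$, gives
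\[
\bar P\le Q\left(\frac{c-\ln\sM}{\sqrt v}\right)+\frac{\E[W]}{\sqrt{2\pi v}}+\frac{\E|T-v|}{v}.
\]
We have $\E[W]=1$ and $\E|T-v|\le\sqrt{2v}$. Since $1/\sqrt{2\pi}+\sqrt2<2$, this proves the lemma. \QEDA

\section*{Appendix II. Proof of Proposition \ref{Prop_bound}}
Fix $(m_1,m_2)$. The energy $\|X_k^{n_k}(m_k)\|^2$ has mean $n_k\bP_k$ and variance $2n_k\bP_k^2$. By Chebyshev's inequality, the event $\mathcal V$ that a selected codeword violates its power constraint has probability at most $\eta$.

Consider an ideal system, with the same codebooks and noise, in which no codeword is replaced and Step 2 subtracts the true signal of user 1. Let $\mathcal E_j$ be the event that Step $j$ fails in this system. The codeword $X_2^{n_2}(m_2)$ is i.i.d.\ Gaussian and independent of the entire first codebook, so in Steps 0 and 1 it is part of the Gaussian noise. Rescaling input and output symbols leaves the information density unchanged. Hence each step is an instance of Lemma~\ref{Lem_single}:
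\begin{itemize}
\item Step 0 has $\ell$ symbols of SNR $\gamma$;
\item Step 1 has $n_2$ symbols of SNR $g_1\bP_1$ and $n_1-n_2$ symbols of SNR $h_1\bP_1$;
\item Step 2 has $n_2$ symbols of SNR $h_2\bP_2$.
\end{itemize}
Thus $\Pr(\mathcal E_j)\le F_j$. Outside $\mathcal V\cup\mathcal E_0$, ED succeeds in the actual system, and the two systems make the same decisions. The union bound gives \eqref{EQ_master}. \QEDA

\section*{Appendix III. Proof of Theorem \ref{Th_ED}}
All limits are taken as $n_2\to\infty$ and are uniform in $n_1\ge n_2$ and in the admissible $\tilde n_1,\sM_1,\sM_2$. We have $\eta\to0$ and $v_1,v_2\to\infty$. By \eqref{EQ_M1}, \eqref{EQ_M2}, and $|Q'|\le1$,
\begin{align}\label{EQ_F12}
F_1\le\eps_1+\frac{|K|+2}{\sqrt{v_1}},\qquad F_2\le\eps_{SIC2}+\frac{|K|+2}{\sqrt{v_2}}.
\end{align}
Let $D:=\sC(\gamma)-\VG(\gamma)/2$, which is positive because $\ln(1+\gamma)>\gamma/(1+\gamma)$. Multiplying \eqref{EQ_ED} by $D$ shows that, for $\tilde n_1\le\ell\le n_2$,
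\begin{align}\label{EQ_slack}
\ln\sM_1\le\ell D-\beta\sqrt{n_1}=c_0-\frac{v_0}{2}-\beta\sqrt{n_1},\qquad
\beta:=\frac{\sqrt{4\gamma+2\gamma^2}}{2(1+\gamma)}\,Q^{-1}(\eps_{SIC1}).
\end{align}

\emph{Case $\eps_{SIC1}<\frac12$.} Here $\beta>0$. Take $\ell=\tilde n_1$. Since $\ln\sM_1\ge0$, \eqref{EQ_slack} gives $\ell\ge\beta\sqrt{n_1}/D$, so $v_0\to\infty$. It also gives
\[
F_0\le Q\left(\sqrt{v_0}/2\right)+2/\sqrt{v_0}\to0.
\]
By Proposition~\ref{Prop_bound} and \eqref{EQ_F12},
\begin{align}\label{EQ_select}
\E\left[P_e+\frac{P_{ED}}{\eps_{SIC1}}\right]\le\eps_1+\eps_{SIC2}+o(1).
\end{align}
By \eqref{EQ_budget}, $\eps-\eps_1-\eps_{SIC2}\ge\eps_{SIC1}(1-\eps_{SIC2})>0$. For large $n_2$, some realization of the codebooks therefore has $P_e+P_{ED}/\eps_{SIC1}\le\eps<1$, which proves both claims.

\emph{Case $\eps_{SIC1}\ge\frac12$.} Take $\ell=n_2$, so that $v_0\to\infty$. If $v_0\ge4|\beta|\sqrt{n_1}$, then \eqref{EQ_slack} gives $c_0-\ln\sM_1\ge v_0/4$. Again $F_0\to0$, and we conclude from \eqref{EQ_select} as before.

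Otherwise $n_2=\mathcal O(\sqrt{n_1})$, and \eqref{EQ_slack} gives $\ln\sM_1=\mathcal O(\sqrt{n_1})$. In this degenerate regime no cancellation is needed. Set the first $n_2$ symbols of every codeword of user 1 to zero, and let user 1 decode from the other $n_1-n_2=n_1(1-o(1))$ symbols. By Lemma~\ref{Lem_single}, its average error probability is $o(1)$, and that of user 2 is at most $F_2$. Power violations add at most $\eta$. Hence $\E[P_e]\le\eps_{SIC2}+o(1)\le\eps$ for large $n_2$. \QEDA

\section*{Appendix IV. Proof of Corollary \ref{Cor_sharp}}
Let $q_j:=Q^{-1}(\eps_j)$ and $K_0:=\max_j 3/\varphi(|q_j|+1)$. For large $N$, each $v_j$ is at least $K_0^2$. Then \eqref{EQ_sharp} and the mean value theorem give
\[
F_j\le Q\left(q_j+\frac{K_0}{\sqrt{v_j}}\right)+\frac{2}{\sqrt{v_j}}\le\eps_j-\frac1{\sqrt{v_j}}.
\]
Since $v_2\le n_2$ and $\eta=\mathcal O(1/n_2)$, we have $\eta\le1/\sqrt{v_2}$ for large $N$. Proposition~\ref{Prop_bound} now gives $\E[P_e]\le\eps$, so some realization has $P_e\le\eps$. \QEDA

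\end{document}
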